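# Features Look Gaussian: Training Dynamics Are Universal Without Independent Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional learning theory usually replaces the data by Gaussian vectors with the same covariance. Experiments support this replacement for data produced by deep generators. For training algorithms that reuse their data, however, existing proofs need independent coordinates or other special structure, and they cover short runs. Does training eventually notice the dependence between coordinates? We show that it does not for polynomially many steps. Suppose the whitened data are symmetric and satisfy a Poincaré inequality, and that every product with the data matrix receives polynomially small noise. Then the whole training trajectory is close in total variation to the trajectory on Gaussian data. The result covers symmetric log-concave data, odd Lipschitz generators of any depth, and ReLU networks learning from a random teacher. It needs neither convexity nor stability. The proof adapts per-instance privacy accounting: we measure how much each datapoint reveals about its non-Gaussianity at the states that training visits, and then compose these quantities.

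## 1 Introduction

Exact descriptions of training in high dimension are mostly derived for Gaussian inputs. Their relevance rests on *Gaussian equivalence*, the hypothesis that only the first two moments of the data matter. Goldt et al. [1] conjectured this for data from deep generative models and tested it experimentally.

Two obstacles arise when training makes many passes over the data. First, the usual replacement argument swaps one matrix entry at a time, which requires independent entries. Second, it follows each swap through the iteration, and the error can grow exponentially with the number of steps. To our knowledge, no earlier theorem gives equivalence for long runs of nonconvex training on data with dependent coordinates.

We prove such a theorem with an idea from differential privacy. Thudi et al. [2] replace the worst-case sensitivity of DP-SGD by a *sensitivity distribution* attached to one datapoint. They then compose over the states that one run is likely to visit. We apply this strategy to two data distributions in place of two neighbouring datasets.

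Consider one datapoint first. Given the other points and the transcript, it has a posterior distribution. Its sensitivity will measure how far this posterior departs from that of a Gaussian datapoint. In the worst state the departure is of constant order or larger. At typical states of a Gaussian run it is about $1/d$, where $d$ is the dimension.

For a full run, we show that relative entropy is controlled by the sum of the squared sensitivities. A difficulty remains: the sensitivities depend on hidden noise, so the transcript does not show whether the current state is typical. We resolve it by publishing a mirror image of part of the noise. This gives a public upper bound on each hidden sensitivity.

The analysis has three consequences.

1. Noisy gradient descent on a neural network satisfies Gaussian equivalence in total variation for $d^{c}$ steps, where $c>0$ is a constant. The noise may be as small as $d^{-c}$.
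2. Plain gradient descent with Lipschitz updates satisfies Gaussian equivalence for $c\log d$ steps.
3. For whitened data the general bound allows nearly $d^2$ samples. This exponent is optimal, and symmetry of the data cannot be dropped.

## 2 Background

Section 2.1 defines the data and the algorithms. Section 2.2 compares the problem with earlier work.

**Notation.** The matrix $A\in\mathbb R^{n\times d}$, with $d\ge2$, has independent rows $a_i$. We write $\gamma=N(0,I_d)$ and use $\|\cdot\|$ for Euclidean and Frobenius norms. A *sign matrix* is a diagonal matrix with entries $\pm1$. The positive constants $C,c$ may change between occurrences.

### 2.1 Regular Data and Noisy First-Order Methods

**Definition 2.1.** A law $\mu$ on $\mathbb R^d$ is *$\kappa$-regular* if it is invariant under $a\mapsto-a$, has covariance $I$, and satisfies
$$\operatorname{Var}_\mu f\le\kappa\,\mathbb E_\mu\|\nabla f\|^2$$
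for all locally Lipschitz $f$.

Necessarily $\kappa\ge1$. By Gromov and Milman [3], every 1-Lipschitz $f$ then satisfies
$$\mu(|f-\mathbb Ef|>s)\le Ce^{-cs/\sqrt\kappa}.\tag{1}$$

Symmetric isotropic log-concave laws are $O(\log d)$-regular [4]. Another example is the image of a standard Gaussian under an odd $L$-Lipschitz map, such as a bias-free tanh generator. If its covariance is $\Sigma$, the Gaussian Poincaré inequality shows that its whitened law is $L^2/\lambda_{\min}(\Sigma)$-regular.

**Definition 2.2.** A *noisy first-order method* has parameters $T\ge1$, $K\ge1$ and $\sigma\in(0,1]$, and a random seed independent of $A$. At step $t\le T$ it uses the seed and the past responses to choose $u_t\in\mathbb R^d$ and $v_t\in\mathbb R^n$ with
$$\|u_t\|\le1,\qquad\|v_t\|\le1,\qquad\|v_t\|_\infty\le K/\sqrt d.$$
It receives
$$F_t=Au_t+\sigma\xi_t,\qquad G_t=A^\top v_t+\sigma g_t,$$
where $\xi_t,g_t$ are fresh standard Gaussian vectors. The *transcript* consists of the seed and all responses.

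The choice of queries need only be measurable. We call the method *sign-symmetric* if, for standard Gaussian $A$, the law of $(Su_t,Sg_t,v_t,F_t)_{t\le T}$ is the same for every sign matrix $S$. This holds when the update rule commutes with coordinate sign changes and the law of the seed is invariant under them. The non-Gaussian data need not have this invariance.

### 2.2 Motivation for Studying Dependent Coordinates

For empirical risk minimizers, Gaussian equivalence is known for random features [5] and under a pointwise normality assumption [6]. These results do not describe the path of an optimizer.

For dynamics with independent entries, universality is known over fixed time horizons [7, 8, 9]. Han [10] treats general smooth first-order methods for $o((\log d/\log\log d)^{1/3})$ steps. Jones and Pesenti [11] reach polynomially many steps for a variant of power iteration, and identify the general long-time setting as open.

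Beyond independent entries, there are fixed-horizon results for matrices with sign or permutation invariance [12, 13]. Recent papers also treat structured deterministic matrices [14] and rank-one quadratic sensing [15]. Our theorem covers all regular row laws, polynomial horizons, nonsmooth updates and every event of the transcript. In exchange, it uses a small amount of noise.

## 3 A Per-Instance Analysis of Gaussian Equivalence

Let $P$ be the law of the transcript when each row has a $\kappa$-regular law $\mu_i$. Let $P_\gamma$ be its law for Gaussian rows. For a sufficiently large absolute constant $C_0$, put
$$M=C_0\,\kappa KT\log d/\sigma.$$

**Theorem 3.1.** There is an absolute constant $C$ such that every sign-symmetric noisy first-order method satisfies
$$\mathrm{TV}(P,P_\gamma)\le P_\gamma\Big(\max_t\|u_t\|_\infty>\frac K{\sqrt d}\Big)+M^C\Big(\frac n{d^2}\Big)^{1/3}.$$

The first term concerns only the Gaussian run, and Section 4 bounds it for gradient descent. The second is polynomial in the horizon and in the inverse noise level.

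In the proof we assume $n\le d^2$ and $M^{1000}\le d$, since the bound is otherwise trivial for large $C$. Let $\mu_i^\circ$ be $\mu_i$ conditioned on $\|a\|\le2\sqrt d$. By (1), this removes mass at most $d^{-30}$. We use these truncated rows from now on, at a cost of $d^{-28}$ in total variation.

### 3.1 The Sensitivity Distribution of a Datapoint

Noisy linear measurements of one row give a likelihood of the form $e^{\langle h,a\rangle-a^\top Qa/2}$ with $Q\succeq0$. Define
$$R_i(h,Q)=\frac{\int e^{\langle h,a\rangle-a^\top Qa/2}\,\mu_i^\circ(da)}{\int e^{\langle h,a\rangle-a^\top Qa/2}\,\gamma(da)}.$$
The *sensitivity* of row $i$ at the state $(h,Q)$ is
$$\varepsilon_i(h,Q)=\Big(|R_i-1|^2+\|(I+Q)\nabla_hR_i\|^2\Big)^{1/2}.$$
We also need a version that allows for one unknown response and a small displacement:
$$\varepsilon_i^*(h,u,Q)=\sup\Big\{\varepsilon_i(h+xu+\Delta,Q):\ |x|\le M^5,\ \|\Delta\|\le M^5/\sqrt d\Big\}.$$

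**Theorem 3.2.** Suppose that
$$\|h\|_\infty\le M^5/\sqrt d,\qquad\|u\|_\infty\le M/\sqrt d,\qquad\max_jQ_{jj}\le M^2/d.\tag{2}$$
For a uniformly random sign matrix $S$,
$$\mathbb E_S\,\varepsilon_i^*(Sh,Su,SQS)^2\le M^{400}/d^2.$$

The average over $S$ is essential. A regular law can be far from Gaussian along a direction satisfying (2), so no comparable worst-case bound holds.

*Proof sketch.* The ratio $R_i$ is an average of the Hermite generating function of $\mu_i^\circ$. Iterating the Poincaré inequality bounds the coefficient tensors of this function, and random signs make the state nearly orthogonal to them. Appendix A.1 gives the full proof.

### 3.2 A Composition Theorem

Write $g_t=(\hat g_t+\check g_t)/2$, where $\hat g_t$ and $\check g_t$ are independent $N(0,2I_d)$ vectors. The *extended transcript* adds every $\hat g_t$ to the seed and records the responses
$$F_t,\qquad\check G_t=A^\top v_t+\sigma\check g_t/2.$$
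It determines the original transcript, because $G_t=\check G_t+\sigma\hat g_t/2$.

Condition on the extended transcript through step $t$ and on all rows except $a_i$. The likelihood of row $i$ then has parameters
$$Q_{t,i}=\frac1{\sigma^2}\sum_{s\le t}\big(u_su_s^\top+2v_{s,i}^2I\big),$$
$$h_{t,i}=\frac1{\sigma^2}\sum_{s\le t}F_{s,i}u_s+\frac1\sigma\sum_{s\le t}v_{s,i}\check g_s+\frac2{\sigma^2}\Big(\sum_{s\le t}v_{s,i}^2\Big)a_i.\tag{3}$$
Write $\mathbb E_{t,i}$ for this conditional expectation. Differentiating $\log R_i$ gives
$$r_{t,i}:=(I+Q_{t,i})\nabla_h\log R_i(h_{t,i},Q_{t,i})=\mathbb E_{t,i}\big[(I+Q_{t,i})a_i-h_{t,i}\big].\tag{4}$$

**Theorem 3.3.** Allow the queries to depend on the past of the extended transcript. Let $\widetilde P$ and $\widetilde P_\gamma$ be its laws for truncated and Gaussian rows. Then
$$\mathrm{KL}(\widetilde P\,\|\,\widetilde P_\gamma)\le\frac6{\sigma^4}\sum_{t=1}^T\mathbb E_{\widetilde P}\Big[\mathbf 1_{\{(u_t,v_t)\ne0\}}\sum_{i=1}^n\|r_{t,i}\|^2\Big].$$

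Each step is charged at the state actually reached. No Lipschitz constant of the algorithm appears.

*Proof.* View $A$ as a vector. After rescaling, step $t$ returns $Y_t=H_tA+N(0,I)$, where $H_t$ is determined by the past and $\|H_t\|_{\rm op}^2\le3/\sigma^2$.

Fix the past. Let $p$ and $p_\gamma$ be the two conditional densities of $Y_t$. Let $m_t$ and $m_t^\gamma$ be the corresponding posterior means of $A$ after observing $Y_t=y$. Differentiation under the integral gives
$$\nabla_y\log(p/p_\gamma)=H_t(m_t-m_t^\gamma).$$

The density $p_\gamma$ is Gaussian with covariance at most $(4/\sigma^2)I$. The Gaussian logarithmic Sobolev inequality [16] states that $\mathrm{KL}(p\|q)\le\frac\lambda2\mathbb E_p\|\nabla\log(p/q)\|^2$ when $q$ is Gaussian with covariance at most $\lambda I$. Therefore
$$\mathrm{KL}(p\|p_\gamma)\le\frac6{\sigma^4}\,\mathbf 1_{\{H_t\ne0\}}\,\mathbb E_p\|m_t-m_t^\gamma\|^2.$$

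Put $\mathbf Q=\sum_{s\le t}H_s^\top H_s$ and $b=\sum_{s\le t}H_s^\top Y_s$. Then $m_t^\gamma=(I+\mathbf Q)^{-1}b$, so
$$\|m_t-m_t^\gamma\|\le\|(I+\mathbf Q)m_t-b\|.$$
The vector on the right is the posterior mean of $(I+\mathbf Q)A-b$, whose $i$th row is $(I+Q_{t,i})a_i-h_{t,i}$. Apply (4) and Jensen's inequality to each row, and then the chain rule for relative entropy. ∎

### 3.3 Bounding Hidden Sensitivities by Public Ones

Theorem 3.2 applies to the Gaussian run, whereas Theorem 3.3 takes expectations in the other run. To connect them, we would like to stop both runs when the sensitivities grow. This is not directly possible, because (3) contains the hidden noise $\check g_s$. The next lemma lets us use $\hat g_s$ instead.

**Lemma 3.4.** If $f:\mathbb R^d\to\mathbb R$ is continuous, $Z\sim\gamma$ and $r>0$, then
$$\Pr\Big(f(-Z)>\sup_{\|\Delta\|\le r}f(Z+\Delta)\Big)\le3e^{-r^2/8}.$$

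*Proof.* Let $\eta=e^{-r^2/8}$, and assume $\eta<1/3$. Choose $\lambda$ with
$$\Pr(f(Z)>\lambda)\le2\eta\le\Pr(f(Z)\ge\lambda).$$
The distance from $Z$ to the closed set $\{f\ge\lambda\}$ is a 1-Lipschitz function of $Z$, and it vanishes with probability greater than $\eta$. Gaussian concentration forces its mean to be below $r/2$. It therefore exceeds $r$ with probability at most $\eta$. Outside an event of probability $3\eta$, we have $f(-Z)\le\lambda\le\sup_{\|\Delta\|\le r}f(Z+\Delta)$. ∎

We also need to know that no datapoint produces a very large response.

**Lemma 3.5.** For both truncated and Gaussian rows,
$$\Pr\Big(\max_{t,i}|F_{t,i}|>M^3\Big)\le d^{-21}.$$

*Proof sketch.* Compare with a run that never uses row $i$, and transfer its tail bound by Hölder's inequality. Appendix A.2 gives the full proof.

### 3.4 Analyzing a Full Run

*Proof of Theorem 3.1.* Define the public state
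$$\hat h_{t,i}=\frac1{\sigma^2}\sum_{s<t}F_{s,i}u_s+\frac1\sigma\sum_{s\le t}v_{s,i}\hat g_s,$$
and let $e_{t,i}=\varepsilon_i^*(\hat h_{t,i},u_t,Q_{t,i})$. Set $\beta=\frac14(n/d^2)^{2/3}$. We say that an *alarm* occurs at step $t$ if
$$\|u_t\|_\infty>K/\sqrt d\qquad\text{or}\qquad\sum_ie_{t,i}^2>\beta.$$
The extended transcript determines this event before response $t$ arrives. The *stopped run* replaces all queries from the first alarm onward by zero. We couple it with the unstopped run so that they agree until then.

**Alarms are rare for Gaussian rows.** Work in the unstopped run. Suppose that $\|u_t\|_\infty\le K/\sqrt d$, $\|F_t\|_\infty\le M^3$ and $\|\hat g_t\|_\infty\le M$ for all $t$. Then every triple $(\hat h_{t,i},u_t,Q_{t,i})$ satisfies (2). By Lemma 3.5 and Gaussian tails, the last two suppositions fail with probability at most $d^{-20}$.

We may write $\hat g_t=g_t+w_t$ and $\check g_t=g_t-w_t$, where the $w_t$ are standard Gaussian and independent of the original run. Sign symmetry then makes the law of each triple invariant under $(h,u,Q)\mapsto(Sh,Su,SQS)$. Condition (2) is also invariant. Theorem 3.2 and Markov's inequality give
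$$P_\gamma(\text{alarm})\le P_\gamma\Big(\max_t\|u_t\|_\infty>\frac K{\sqrt d}\Big)+d^{-20}+\frac{TnM^{400}}{d^2\beta}.\tag{5}$$

**Public sensitivities dominate hidden ones.** Now use truncated rows, still in the unstopped run. Fix $t$ and $i$. Define $\check h_{t,i}$ like $\hat h_{t,i}$, with $\check g_s$ in place of $\hat g_s$. Condition on $A$, the original seed and all $\xi_s,g_s$. Only the $w_s$ remain random, so
$$\hat h_{t,i}=h_0+\tau Z,\qquad\check h_{t,i}=h_0-\tau Z,$$
where $h_0$ is fixed, $Z\sim\gamma$ and $\tau\le M/\sqrt d$.

By (3), $h_{t,i}=\check h_{t,i}+\sigma^{-2}F_{t,i}u_t+\Delta$ with $\|\Delta\|\le M^2/\sqrt d$. Apply Lemma 3.4 with $r=M$ to
$$f(z)=\sup\Big\{\varepsilon_i(h_0+\tau z+xu_t+\Delta,Q_{t,i}):\ |x|\le M^5,\ \|\Delta\|\le M^2/\sqrt d\Big\}.$$
Together with Lemma 3.5, this shows that
$$\varepsilon_i(h_{t,i},Q_{t,i})\le f(-Z)\le e_{t,i}\tag{6}$$
outside an event of probability at most $d^{-20}$.

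**The stopped runs are close.** Suppose no alarm has occurred through step $t$. Then $e_{t,i}\le1/2$. When (6) holds, it follows that $R_i\ge1/2$ and $\|r_{t,i}\|\le2e_{t,i}$.

For the exceptional event, rewrite (4) in the stopped run as
$$r_{t,i}=\mathbb E_{t,i}\Big[a_i-\frac1\sigma\sum_{s\le t}(\xi_{s,i}u_s+v_{s,i}\check g_s)\Big].$$
Its $L^4$ norm is at most $2\sqrt d+CTK/\sigma\le3\sqrt d$. By Cauchy–Schwarz, failure of (6) contributes at most $9d^{-9}$ to its second moment. Theorem 3.3 now bounds the relative entropy between the stopped runs by
$$\frac{6T}{\sigma^4}\big(4\beta+9nd^{-9}\big)\le M^4\beta.$$

For any transcript event $E$, the event "$E$ or an alarm" has the same probability with and without stopping. Pinsker's inequality and the cost of truncation give
$$P(E)\le P_\gamma(E)+P_\gamma(\text{alarm})+M^2\sqrt\beta+d^{-28}.$$
Substituting (5) and the value of $\beta$ completes the proof. ∎

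## 4 Results for Training

We now allow a general covariance. Let $X=A\Sigma^{1/2}$, where $0\prec\Sigma\preceq I$ and the rows of $A$ are $\kappa$-regular. Regularity does not depend on the orthonormal basis, so we take $\Sigma=\operatorname{diag}(\lambda_j)$. Sections 4.1 and 4.2 assume that $n/d$ lies in a fixed compact subset of $(0,\infty)$, on which constants may depend, and that $d$ is large.

A noisy method on $X$ can be simulated on $A$. Query $\Sigma^{1/2}u_t$ and return $\Sigma^{1/2}G_t+\sigma(I-\Sigma)^{1/2}g_t'$, with fresh Gaussian $g_t'$.

Call a method on $X$ *rotation-equivariant* if its seed has a rotation-invariant law and rotating the seed and the past backward responses rotates $u_t$ and preserves $v_t$. Sign matrices commute with $\Sigma$, so the simulation of such a method is sign-symmetric.

### 4.1 Gaussian Runs Stay Spread Out

**Lemma 4.1.** Suppose that for every $j$, at least $pd$ indices $r\ne j$ satisfy $|\sqrt{\lambda_r}-\sqrt{\lambda_j}|\le\delta$. Suppose also that $T\le d$ and $T\delta^2\le cp\sigma^2$. On Gaussian data, every rotation-equivariant noisy method satisfies
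$$\max_t\|u_t\|_\infty\le C\sqrt{\frac{\log d}{pd}}$$
with probability at least $1-1/d$.

*Proof sketch.* Reflect a coordinate onto a random direction of nearly the same variance. The transcript barely notices the change, and a random direction has small overlap with the queries. Appendix A.3 gives the full proof.

We say that $\Sigma$ has *no outliers* if, for fixed $b\in[0,2)$ and $c_1>0$, the lemma's first hypothesis holds with $p=c_1\delta^b$ for every $\delta\in[d^{-c_1},1]$. The identity qualifies with $b=0$. The value $b=3/2$ accommodates spectral densities with square-root edges. Constants below may depend on $b$ and $c_1$.

### 4.2 Networks Train as They Do on Gaussian Data

Consider any network whose first layer has weights $W\in\mathbb R^{d\times k}$. Draw a teacher $\Theta\in\mathbb R^{d\times k}$ and an initialization $W_0$ from a rotation-invariant joint law, independently of everything else. Their columns have norm at most $B\ge1$. Labels are an arbitrary, possibly random, function of $X\Theta+\sigma\Xi$. Training proceeds by
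$$Z_t=XW_t+\sigma\Xi_t,\qquad W_{t+1}=\Pi\Big(W_t-\frac\eta nX^\top\Phi_t-\frac{\eta\sigma}{\sqrt n}\Xi_t'\Big).\tag{7}$$

Here the $\Xi$'s are independent standard Gaussian matrices, and $\Pi$ projects each column onto the ball of radius $B$. The backpropagated signal $\Phi_t\in[-B,B]^{n\times k}$ and the updates of the later layers are arbitrary measurable functions of the labels, the matrices $Z_s$ seen so far, and the later layers.

**Corollary 4.2.** Suppose $\Sigma$ has no outliers. There is $c>0$ such that the following holds whenever $T,k,B,\kappa,1/\sigma\le d^c$. Replacing the rows of $X$ by $N(0,\Sigma)$ vectors changes the joint law of the teacher, labels, pre-activations and all network parameters through step $T$ by at most $d^{-1/4}$ in total variation.

*Proof.* Query the columns of $\Theta/B$, $W_t/B$ and $\Phi_t/(B\sqrt n)$. This expresses training as a rotation-equivariant method with $T'=k(2T+1)$ steps and noise $\sigma'=\sigma/B$. Apply Lemma 4.1 with $\delta$ a small constant times $(\sigma'^2/T')^{1/(2-b)}$. It gives $K=d^{O(c)}$. Theorem 3.1 then bounds the distance by $1/d+d^{O(c)-1/3}$. ∎

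Held-out points can be included as rows on which $\Phi_t$ vanishes. The corollary thus covers training and test curves, the time needed to escape a saddle, and the probability of recovering the teacher. None of these quantities needs to concentrate.

For shorter runs the noise can be removed.

**Corollary 4.3.** Suppose $\Sigma$ has no outliers and $k,B,\kappa,\eta$ are fixed. Set $\sigma=0$ in (7), and obtain $\Phi_t$ by applying a fixed bounded Lipschitz function to each row of $(XW_t,X\Theta)$. For some $c'>0$, this run can be coupled with the Gaussian run $W_t^\gamma$ so that, with probability at least $1-d^{-c'}$, the teachers agree and
$$\max_{t\le c'\log d}\|W_t-W_t^\gamma\|\le d^{-c'}.$$

*Proof.* We use the following result of Adamczak et al. [17]. If $n\asymp d$ independent isotropic rows have uniformly subexponential marginals, and all have norm $O(\sqrt d)$ with probability $1-e^{-\sqrt d}$, then their matrix has operator norm $O(\sqrt d)$ with probability $1-Ce^{-c\sqrt d}$. Both hypotheses follow from (1).

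For each data law, compare the plain run with the run that has $\sigma=d^{-c}$, using the same data and initialization. With probability $1-O(1/d)$, the operator norm of $X$ and the Frobenius norms of all noise matrices are $O(\sqrt d)$. The distance $D_t$ between the iterates then obeys $D_{t+1}\le C(D_t+\sigma)$. Hence $D_t\le d^{-c/2}$ for $t\le c'\log d$. Corollary 4.2 couples the two noisy runs so that they agree with probability at least $1-d^{-1/4}$. Glue the three couplings. ∎

### 4.3 The Sample Range and the Symmetry Are Needed

**Fact 4.4.** There are sign-symmetric methods with $T\le2$, $K=\sigma=1$ and $\|u_t\|_\infty\le d^{-1/2}$ for which:

1. the total variation tends to one on some $O(1)$-regular data whenever $n/d^2\to\infty$;
2. the total variation stays bounded away from zero at $n=d$ on some centered, isotropic, asymmetric data with Poincaré constant $O(1)$.

*Proof.* Take $u_1$ uniform on $\{\pm d^{-1/2}\}^d$.

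For the first claim, use independent entries uniform on $[-\sqrt3,\sqrt3]$. The fourth Hermite polynomial of $F_{1,i}/\sqrt2$ has bounded variance. Its mean is $-3/(10d)$, compared with zero for Gaussian data. Average over $i$ and apply Chebyshev's inequality.

For the second, use independent centered exponential entries and set $v_{2,i}=\cos(F_{1,i})/\sqrt d$. Given $u_1$, the statistic $\langle G_2,\mathbf 1\rangle/\sqrt d$ has variance at most $2$ under both laws. Its Gaussian mean is zero. Under the exponential law its mean is
$$\operatorname{Re}\Big[e^{-1/2}\,\mathbb Ee^{\mathrm i\langle a,u_1\rangle}\cdot\frac{\mathrm i\langle u_1,\mathbf 1\rangle-1}{1+1/d}\Big],$$
which tends to $-1/e$ in probability. Laws with bounded variances and separated means are separated in total variation. ∎

## 5 Discussion

### 5.1 Earlier Work Behind the Proof

Averaging sensitivities, charging only the states visited, and transferring events by Hölder's inequality follow the strategy of Thudi et al. [2]. Their composition theorem concerns Markov chains. Averaging over the data destroys that structure, so Theorem 3.3 works with posteriors.

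Dembo, Lubetzky and Zeitouni [8] already compared likelihoods of noisy paths to prove universality, for independent entries and fixed time. Conditioning on all rows but one is the cavity method. The split $g\pm w$ is familiar from data fission [18]. Lemma 4.1 resembles the truncated likelihood arguments used for matrix-vector query lower bounds [19].

Bobkov, Chistyakov and Götze [20] obtained a rate of nearly $1/d$ for typical one-dimensional marginals of symmetric laws with a Poincaré inequality. Our Hermite recursion combines the argument for Stein kernels in [21] with the repeated use of the Poincaré inequality in [22].

### 5.2 Limitations and Open Questions

The exponent in the horizon $d^c$ is small, and we have not optimized it. For noiseless training we prove only a logarithmic horizon. The teacher is random, because a fixed teacher can point along a non-Gaussian direction and change the law of the labels.

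We do not settle the conjecture of [1] for asymmetric generators. Fact 4.4 rules out Theorem 3.1 for asymmetric data, but equivalence of macroscopic quantities may still hold. Covariances with isolated eigenvalues also need a different statement, since training can align with their eigenvectors.

## 6 Conclusion

Gaussian equivalence for long runs of noisy training does not require independent coordinates. Symmetry and a Poincaré inequality make each datapoint look Gaussian at typical states. Per-instance accounting extends this fact to the entire trajectory at a cost polynomial in the number of steps.

## A Proofs

### A.1 Proof of Theorem 3.2

Drop the row index. For $z\in\mathbb C^d$, define the symmetric Hermite tensors by
$$e_z(a):=e^{z\cdot a-z\cdot z/2}=\sum_{l\ge0}\frac{\mathrm{He}_l(a)\cdot z^{\otimes l}}{l!},$$
where the dot product is bilinear. Put $N_l=\mathbb E_\mu\mathrm{He}_l$ and $N_l^\circ=\mathbb E_{\mu^\circ}\mathrm{He}_l$. Both vanish for odd $l$, and $N_2=0$. Define the entire functions
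$$\Lambda(z)=\mathbb E_{\mu^\circ}e_z-1,\qquad\Psi=(\Lambda,\nabla\Lambda).$$

**Step 1: the Hermite tensors.** Let $s_l^2$ be the supremum of $\operatorname{Var}_\mu\langle U,\mathrm{He}_l\rangle$ over real symmetric tensors with $\|U\|=1$. Write $U_j$ for the slices of $U$. Since $\partial_j\langle U,\mathrm{He}_l\rangle=l\langle U_j,\mathrm{He}_{l-1}\rangle$, the Poincaré inequality gives
$$s_l^2\le\kappa l^2\big(s_{l-1}^2+\|N_{l-1}\|^2\big).$$

For a unit symmetric tensor $U$ of order $l+1$, set $f_j=\langle U_j,\mathrm{He}_l\rangle$. The Hermite recurrence gives
$$\langle U,N_{l+1}\rangle=\mathbb E[\langle a,f\rangle-\operatorname{div}f].$$
The right side vanishes on affine vector fields, because $\mu$ is centered and isotropic. Subtract an affine field to arrange $\mathbb Ef=0$ and $\mathbb E\nabla f=0$. Then $\mathbb E\operatorname{div}f=0$ and $\mathbb E\|\nabla f\|^2\le l^2s_{l-1}^2$. Cauchy–Schwarz and Poincaré yield
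$$\|N_{l+1}\|^2\le\kappa d\,l^2s_{l-1}^2.$$

Starting from $s_0=0$ and $N_0=1$, induction gives, for $l\ge1$,
$$s_l^2\le(2\kappa)^l(l!)^2d^{\lfloor(l-1)/4\rfloor},\qquad\|N_l\|^2\le(2\kappa)^l(l!)^2d^{\lfloor l/4\rfloor}.$$
The second bound needs checking only for even $l$, where $1+\lfloor(l-3)/4\rfloor=\lfloor l/4\rfloor$.

For real symmetric matrices $D,D'$,
$$N_4(D,D')=\operatorname{Cov}(a^\top Da,a^\top D'a)-2\langle D,D'\rangle.$$
Poincaré gives $\operatorname{Var}(a^\top Da)\le4\kappa\|D\|^2$, so $\|N_4(D,\cdot)\|\le6\kappa\|D\|$. This extends to complex $D$ by taking real and imaginary parts.

The density of $\mu^\circ$ with respect to $\mu$ has variance at most $2d^{-30}$. Thus $\|N_l^\circ-N_l\|\le\sqrt2\,d^{-15}s_l$, and
$$\|N_l^\circ\|\le2(2\kappa)^{l/2}\,l!\,d^{\lfloor l/4\rfloor/2},\qquad\|N_2^\circ\|\le d^{-10},\qquad\|N_4^\circ(D,\cdot)\|\le7\kappa\|D\|.\tag{8}$$

**Step 2: a crude bound.** Write $\|Y\|_S=(\mathbb E_S\|Y\|^2)^{1/2}$. Suppose $z_1\in\mathbb C^d$ has $\|z_1\|_\infty\le r/\sqrt d$ with $r\ge1$, and let $\omega$ be real. Then
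$$\|\Psi(S(z_1+\mathrm i\omega))\|_S\le C\sqrt d\,\exp\big(Cr^2+2r\|\omega\|+\|\omega\|^2/2\big).\tag{9}$$
To see this, put $z=z_1+\mathrm i\omega$ and use $\nabla_ze_z(a)=(a-z)e_z(a)$ together with
$$|e_{Sz}(a)|\le e^{\langle S\operatorname{Re}z_1,a\rangle+(r+\|\omega\|)^2/2},\qquad\mathbb E_Se^{2\langle S\operatorname{Re}z_1,a\rangle}\le e^{8r^2}.$$
The last inequality holds because $\|a\|\le2\sqrt d$.

**Step 3: cancellation from random signs.** Let $\rho=2M^{11}$. We claim that
$$\|z\|_\infty\le\rho/\sqrt d\quad\Longrightarrow\quad\|\Psi(Sz)\|_S\le M^{192}/d.\tag{10}$$
Expand
$$\nabla\Lambda(Sz)=\sum_{k\text{ odd}}\frac{N_{k+1}^\circ((Sz)^{\otimes k},\cdot)}{k!}.$$

Within degree $k$, group the index tuples by the set $J$ of indices that occur an odd number of times. Different groups are orthogonal under $\mathbb E_S$. Each group contains at most $k!\,d^{(k-|J|)/2}$ tuples, and $|J|\ge1$. Cauchy–Schwarz within each group gives
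$$\|N_{k+1}^\circ((Sz)^{\otimes k},\cdot)\|_S^2\le\|N_{k+1}^\circ\|^2\,k!\,\rho^{2k}d^{-(k+1)/2}.\tag{11}$$

Degree $k=1$ contributes at most $\rho d^{-10}$.

For $k=3$, the groups with $|J|=3$ contribute at most $6\|N_4^\circ\|^2\rho^6/d^3$ to the squared norm. The group $J=\{j\}$ has coefficient
$$z_j\Big(3\sum_r(N_4^\circ)_{jrr\,\cdot}\,z_r^2-2(N_4^\circ)_{jjj\,\cdot}\,z_j^2\Big).$$
Apply (8) with $D=\operatorname{diag}(z_r^2)$, for which $\|D\|^2\le\rho^4/d$. The squared norms of these coefficients sum to at most $C\kappa^4\rho^6/d^2$. So degree three contributes at most $C\kappa^2\rho^3/d$ in norm.

Let $L=\lceil C_1\rho^2\rceil$ for a large absolute constant $C_1$. For even $l=k+1$ with $6\le l\le L$, (8) and (11) bound the corresponding term by
$$(C\kappa L\rho^2)^{l/2}\,d^{-\max(1,\,l/8)}.$$
Since $C\kappa L\rho^2\le CM^{45}\le d^{1/4}/2$, these terms sum to at most $CM^{180}/d$.

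For the remaining terms, apply Cauchy's estimate to $s\mapsto\nabla\Lambda(sSz)$ on $|s|=2$. By (9), they sum to at most $C\sqrt d\,e^{C\rho^2}2^{-L}\le1/d$.

Thus $\|\nabla\Lambda(Sz)\|_S\le CM^{180}/d$. The identity $\Lambda(z)=\int_0^1z\cdot\nabla\Lambda(sz)\,ds$ and the bound $\|z\|\le\rho$ complete the proof of (10).

**Step 4: from $\Psi$ to the sensitivity.** Put
$$m=(I+Q)^{-1}h,\qquad w=(I+Q)^{-1}u,\qquad\omega\sim N\big(0,Q(I+Q)^{-1}\big).$$
A Gaussian integral in the eigenbasis of $Q$ shows that $\mathbb E_\omega e_{m+\mathrm i\omega}(a)$ is the density of $N(m,(I+Q)^{-1})$ with respect to $\gamma$. Integrating against $\mu^\circ$ and differentiating in $m$ gives
$$\big(R-1,\ (I+Q)\nabla_hR\big)=\mathbb E_\omega\Psi(m+\mathrm i\omega).\tag{12}$$
These interchanges are valid because $\mu^\circ$ has bounded support and the covariance of $\omega$ is strictly below $I$.

We remove the supremum in $\varepsilon^*$ with an elementary inequality. Let $H$ be an entire vector-valued function on $\mathbb C^{d+1}$, and let $\phi=(\phi_0,\phi')$ have independent coordinates uniform on the unit circle. Cauchy–Schwarz on the Taylor coefficients gives, for $\|\zeta\|^2\le1/2$,
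$$\|H(\zeta)\|^2\le\prod_j(1-|\zeta_j|^2)^{-1}\,\mathbb E\|H(\phi)\|^2\le2\,\mathbb E\|H(\phi)\|^2.$$

Apply this inside (12) to
$$H(\zeta_0,\zeta')=\Psi\Big(S\big(m+\mathrm i\omega+2M^5\zeta_0w+2M^5\zeta'/\sqrt d\big)\Big).$$
Every perturbation allowed in $\varepsilon^*$ corresponds to some $|\zeta_0|\le1/2$ and $\|\zeta'\|\le1/2$. Minkowski's inequality gives
$$\|\varepsilon^*(Sh,Su,SQS)\|_S\le\sqrt2\;\mathbb E_\omega\Big(\mathbb E_\phi\|\Psi(S(z_1+\mathrm i\omega))\|_S^2\Big)^{1/2},\tag{13}$$
where $z_1=m+2M^5\phi_0w+2M^5\phi'/\sqrt d$.

Since $m=h-Qm$ and $|(Qm)_j|\le\sqrt{Q_{jj}}\,\|h\|$, condition (2) implies $\|m\|_\infty\le(1+M)\|h\|_\infty$. Likewise $\|w\|_\infty\le(1+M)\|u\|_\infty$. Hence $\|z_1\|_\infty\le M^8/\sqrt d$.

When $\|\omega\|_\infty\le M^{11}/\sqrt d$, we use (10) in (13). Otherwise we use (9). Weighting the law of $\omega$ by $e^{\|\omega\|^2/2}$ produces $\det(I+Q)^{1/2}$ times the law $N(0,Q)$, and this factor is at most $e^{M^2/2}$. Under $N(0,Q)$, Gaussian concentration gives
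$$\mathbb Ee^{4M^8\|\omega\|}\le e^{CM^{18}},\qquad\Pr\big(\|\omega\|_\infty>M^{11}/\sqrt d\big)\le2d\,e^{-M^{20}/2}.$$
By Cauchy–Schwarz, this second region contributes at most $1/d$. The right side of (13) is therefore at most $M^{200}/d$. ∎

### A.2 Proof of Lemma 3.5

Fix $t$ and $i$. Let $E$ be the event that
$$\|a_i\|\le2\sqrt d,\qquad|F_{s,i}|\le M^3\ \text{ for all }s<t,\qquad|\langle a_i,u_t\rangle|>M^3/2.$$

Define a reference run in which $F_{s,i}$ is uniform on $[-M^3,M^3]$ and the contribution of row $i$ is omitted from $G_s$. In that run $u_t$ is independent of $a_i$. By (1), the reference probability of $E$ is at most $Ce^{-cM^3/\sqrt\kappa}$.

On $E$, the likelihood ratio of the first $t-1$ true responses to the reference responses is at most $(M^3/\sigma)^TL$. Here $L$ is the product of the Gaussian shift ratios for the $G_s$. Each shift has squared norm at most $4K^2$. So, given any $A$ with $\|a_i\|\le2\sqrt d$, the reference second moment of $L$ is at most $e^{4TK^2/\sigma^2}$. Cauchy–Schwarz gives
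$$\Pr(E)\le C\exp\big(4T\log M+2TK^2/\sigma^2-cM^{5/2}\big)\le d^{-30}.$$

At the first response exceeding $M^3$, either such an event $E$ occurs, or a noise coordinate exceeds $M^3/2$, or a Gaussian row has norm above $2\sqrt d$. A union bound over the at most $d^3$ pairs $(t,i)$ proves the lemma. ∎

### A.3 Proof of Lemma 4.1

Fix $j$, and let $J$ be the set of indices supplied by the hypothesis. Draw $\theta$ uniformly from the unit sphere of $\operatorname{span}\{e_r:r\in J\}$, independently of everything else. Let $O$ be the reflection exchanging $e_j$ and $\theta$.

Let $D$ be diagonal, with entries $\sqrt{\lambda_r}-\sqrt{\lambda_j}$ on $J$ and zero elsewhere. Since $O$ commutes with $\Sigma^{1/2}-D$,
$$\Delta:=O\Sigma^{1/2}O-\Sigma^{1/2}=ODO-D.$$
Expanding $O=I-(e_j-\theta)(e_j-\theta)^\top$ gives
$$\|\Delta y\|\le C\big(\delta|y_j|+\delta|\langle\theta,y\rangle|+|\langle\theta,Dy\rangle|\big).\tag{14}$$

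Run I uses the data $A\Sigma^{1/2}$, and run II uses $A(\Sigma^{1/2}+\Delta)$. We restrict to the event $\|A\|_{\rm op}\le C\sqrt d$, whose complement has probability at most $e^{-d}$. Call step $t$ *good* if both $y=u_t$ and $y=A^\top v_t/\sqrt d$ satisfy
$$|y_j|\le\frac K{\sqrt d},\qquad|\langle\theta,y\rangle|\le\frac K{\sqrt d},\qquad|\langle\theta,Dy\rangle|\le\frac{\delta K}{\sqrt d}.$$

In run I these vectors have bounded norm and are independent of $\theta$. By concentration on the sphere, the second or third condition fails at some step with probability at most $CTe^{-cpK^2}$.

The data in run II equal $(AO)\Sigma^{1/2}O$, and $AO$ is standard Gaussian and independent of $\theta$. By equivariance, its vectors have the form $y=O\tilde y$, with $\tilde y$ bounded and independent of $\theta$. Thus $y_j=\langle\theta,\tilde y\rangle$. In run II, the first condition therefore fails at some step with probability at most $CTe^{-cpK^2}$.

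Given $A$ and $\theta$, stop each run just before the response to its first step that is not good. At each good step, (14) shows that the two response means differ by at most $C\delta K$. The likelihood ratio of the stopped runs therefore has second moment at most $e^{CT\delta^2K^2/\sigma^2}$ under run II. By Cauchy–Schwarz, the probability that run I stops with the first condition violated is at most
$$\Big(CT\exp\big(CT\delta^2K^2/\sigma^2-cpK^2\big)\Big)^{1/2}.$$

The hypothesis on $T\delta^2$ makes the exponent at most $-cpK^2/2$. Take $K^2=C\log d/p$ with $C$ large, and sum the failure probabilities over $j$. ∎
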